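# Large Diverse Committees in Few Rounds: The Ballot-Length Threshold $m^{1/r}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptivity is needed to elect a diverse committee of $k$ out of $m$ candidates when each sampled voter answers at most $t$ approval questions. Earlier work compares non-adaptive with fully adaptive algorithms. For every fixed number $r$ of rounds and all sufficiently large $k$, we show that there is a threshold at ballot length $m^{1/r}$.

For the lower bound, fix $\gamma\in(0,1/r)$, let $k$ be large in terms of $r$ and $\gamma$, and let $m\ge k^{5/\gamma}$. With $t\le m^{1/r-\gamma}$, no $r$-round algorithm can guarantee an expected Chamberlin–Courant score above $k^{-\kappa}$ on instances with optimum at least $3/4$, where $\kappa>0$ depends only on $r$. This holds even if it consults $m^{k^\kappa}$ voters, recontacts them, and adapts each ballot to that voter's own answers. Justified representation fails as well.

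Conversely, $r$ rounds, ballots of length $\tilde O(km^{1/r})$ and $\tilde O(m\,\mathrm{poly}(k))$ queries suffice for justified representation, or for half the optimal score up to any fixed additive error $\epsilon$. With $O(r/\epsilon)$ rounds the ratio improves to $1-1/e$, under any matroid constraint.

## 1 Introduction

Civic participation platforms such as Polis collect far more statements than any participant can read. To summarize a discussion, they must select a few statements on the basis of a small number of votes per person. Halpern et al. [10] modelled this task as an approval-based committee election with incomplete ballots. Lindeboom, Brehm, Grossi and Murukannaiah [14] studied it for *diversity*: as many participants as possible should approve some selected statement.

Both papers find that adaptivity matters. If later ballots may depend on earlier votes, a number of queries nearly linear in $m$ is enough. If all ballots are fixed in advance, it is not. Their adaptive algorithms stop to collect votes after every change to the tentative committee, which takes $k$ rounds in the case of the greedy algorithm.

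There are several reasons to want fewer rounds. *First*, each round means recruiting participants and waiting for their answers. *Second*, people who participate at the same time cannot be routed using each other's votes. *Third*, a process with a few published questionnaires is easier to audit. We therefore ask: *when can a fixed number of rounds replace full adaptivity?*

For large committees, the answer is determined by the length of the ballots. Two rounds require length about $\sqrt m$, three rounds about $\sqrt[3]m$, and so on. Above this length, nearly linearly many queries suffice. Below it, no constant approximation ratio is possible with $m^d$ voters, for any $d$ independent of $k$.

## 2 Related work and contribution

**Committees from incomplete ballots.** For justified representation [1], Halpern et al. [10] give adaptive algorithms and a non-adaptive lower bound of $\Omega(m^{11})$ queries. The bound uses profiles with matching low-order marginals, found by computer search. For the Chamberlin–Courant score, Lindeboom et al. [14] give adaptive greedy and local search algorithms and a non-adaptive bound of $\Omega(m^2)$. They ask whether that exponent can be raised, and propose studying more flexible ways to route comments to voters. Kehne [11] studies sampled complete ballots, and Neoh et al. [17] study sequential coverage algorithms with no limit on the queries per sample. We know of no earlier lower bound on adaptivity in the ballot model that applies to two or more rounds.

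**Rounds in submodular maximization.** Balkanski and Singer [5] and Li, Liu and Vondrák [13] prove round lower bounds for general submodular functions given by a value oracle. These do not transfer to ballots. Our objective is a coverage function, and one ballot of length $t$, shown to enough voters, estimates the values of all its $2^t$ subsets. Assadi and Khanna [3] determine the round complexity of Maximum Coverage in a different model, where the sets are distributed among machines.

On the algorithmic side, we use the sample-and-prune method of Kumar et al. [12] (see also [16]), Clarkson's reweighting [8] with large multipliers as in [2], and the local search of Filmus and Ward [9]. Barbosa et al. [6] obtain related $O(1/\epsilon)$-round guarantees in MapReduce.

**Our contribution.** *First*, and mainly, we prove the lower bound at ballot length $m^{1/r}$ for every fixed $r$ and sufficiently large $k$ (Theorem 3 and Corollary 4). It also implies that ballots of length $m^{o(1)}$ need $\Omega(\log\log k)$ rounds, when $m$ is large and the number of voters is a polynomial of degree independent of $k$.

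Three ingredients of the proof have precedents: revealing one layer per round [5], masking good candidates [4], and using polynomial inequalities to compare unions with equal low-order intersections [15]. The new step is a recursive construction whose marginals match *exactly*, even after conditioning on all layers that the algorithm has already discovered.

*Second*, we show that the exponent $1/r$ is attained in exactly $r$ rounds (Theorem 5). *Third*, we obtain ratio $1-1/e$ under matroid constraints in $O(r/\epsilon)$ rounds (Theorem 6). These two results adapt the methods cited above to sampled ballots. Table 1 gives an overview, and the proofs are in the appendices.

| Rounds | Ballot length | Budget | Outcome |
|---|---|---|---|
| $r$ | $m^{1/r-\gamma}$ | $m^{k^\kappa}$ voters | worst-case expected score $\le k^{-\kappa}$, although $\mathrm{opt}\ge 3/4$ |
| $r$ | $\tilde O(km^{1/r})$ | $\tilde O(k^5m)$ queries | justified representation |
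| $r$ | $\tilde O(km^{1/r})$ | $\tilde O(k^3m)$ queries | score $\ge\mathrm{opt}/2-\epsilon$ |
| $\lceil 4r/\epsilon\rceil$ | $\tilde O(km^{1/r})$ | $\tilde O(k^3m)$ queries | score $\ge(1-1/e)\,\mathrm{opt}-\epsilon$, any matroid |

*Table 1: Results for fixed $r,\gamma,\epsilon$. The first row requires large $k$ and $m\ge k^{5/\gamma}$. The notation $\tilde O$ hides logarithmic factors.*

## 3 Preliminaries

An instance consists of a set $C$ of $m\ge2$ candidates, a committee size $k\le m$, and a finite electorate in which each voter approves a subset of $C$. We identify the *profile* with the distribution of the approval set $A$ of a uniformly random voter. We write $[n]=\{1,\dots,n\}$.

**Definition 1.** The *Chamberlin–Courant score* of $W\subseteq C$ is $\mathrm{CC}(W)=\mathbb P(A\cap W\neq\emptyset)$. Its maximum over feasible committees is $\mathrm{opt}$. The *gain* of a candidate $c$ is
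$$\Delta(W,c)=\mathrm{CC}(W\cup\{c\})-\mathrm{CC}(W).$$
A committee $W$ of size $k$ satisfies *justified representation* (JR) if $\Delta(W,c)<1/k$ for all $c\in C$.

Gains do not increase as $W$ grows. For all $S,W\subseteq C$,
$$\mathrm{CC}(S)\le \mathrm{CC}(W)+\sum_{c\in S}\Delta(W,c).\tag{1}$$

As in [10, 14], voters are sampled uniformly with replacement. A *query* asks one sampled voter about one candidate.

**Definition 2.** An *$r$-round algorithm with $N$ voters and ballot length $t$* has access to $N$ independently sampled voters. In each round it assigns every voter a possibly empty questionnaire, chosen using all answers from earlier rounds. A questionnaire is a decision tree, so its next query may depend on that voter's own answers. Each voter answers at most $t$ queries in total. After round $r$, the algorithm outputs a committee of size $k$. It may use randomness and unlimited computation.

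Our lower bound holds in this generality. Our algorithms use only fixed ballots, contact each sampled voter once, and run in polynomial time. Their score guarantees include an additive error. This is unavoidable for a sample whose size is independent of the electorate, since it may miss the only voter who approves anything.

## 4 Incomplete information in few rounds

### 4.1 Lower bound for short ballots

**The hard instances.** We arrange the candidates as the leaves of about $k/4$ trees of depth $r+1$. Each tree contains a secret path from its root to a leaf. Together the secret leaves cover almost all voters, while a committee of other leaves covers very few.

Approval counts would ordinarily reveal the secret leaves at once. To prevent this, we add a small group of *masking voters* for each depth. Their effect is that a ballot meeting few of the paths at depth $b$ has a response distribution independent of how the paths continue. Short ballots are unlikely to meet many paths at depth $b$ before that depth has been discovered. An algorithm therefore advances by at most one depth per round.

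There are two difficulties. The masking voters of one depth themselves reveal information, so they must be masked in turn. Moreover, an algorithm can use known parts of the paths to recognize masking voters and discard their answers. The masking must survive this conditioning.

**Theorem 3.** *Let $r,t,N,j,k,B,m$ be positive integers with*
$$j\ge\max\{32,4r\},\qquad k\ge j^{10\cdot3^r},\qquad B\ge2t,\qquad m\ge jkB^r.$$
*For every $r$-round algorithm with $N$ voters and ballot length $t$, there is a profile with $\mathrm{opt}\ge3/4$ on which its output $W$ satisfies*
$$\mathbb E[\mathrm{CC}(W)]\le\beta:=\frac{r+10}{j}+rN\left(\frac tB\right)^{j}.$$
*On the same profile, $W$ satisfies JR with probability at most $2\beta$.*

**Corollary 4.** *Fix $r\ge1$ and $\gamma\in(0,1/r)$, and put $\kappa=1/(11\cdot3^r)$. Let $k$ be sufficiently large in terms of $r$ and $\gamma$, and let $m\ge k^{5/\gamma}$. For every $r$-round algorithm with $t\le m^{1/r-\gamma}$ and $N\le m^{k^\kappa}$, there is a profile with $\mathrm{opt}\ge3/4$ on which both its expected score and its probability of satisfying JR are at most $k^{-\kappa}$.*

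Some dependence on $k$ is necessary. The greedy algorithm finishes in $k$ rounds, and one round suffices if we can afford to survey all $\binom mk$ committees. Our requirement on $k$ is doubly exponential in $r$ and has large constants, so the result is asymptotic.

The theorem also applies to ballots of length $m^{o(1)}$, including lengths that depend only on $k$. For large $k$, take $j=\lceil\log_2k\rceil$ and the largest $r$ with $j^{10\cdot3^r}\le k$. Then $r=\Theta(\log\log k)$. With $B$ as large as allowed, $(t/B)^j=m^{-j/r+o(1)}$ as $m\to\infty$. For $N\le m^{\sqrt{\log_2k}}$ and large $m$, this gives $\beta=O(\log\log k/\log k)$. A constant ratio thus needs $\Omega(\log\log k)$ rounds.

### 4.2 Upper bound without constraints

**Surveys.** Both algorithms draw $g$ candidates per round and then conduct one *survey*. For an algorithm with $R$ rounds, failure probability $\delta$ and accuracy $\eta$, put
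$$\Lambda=(k+3)\ln(m+1)+\ln(4R/\delta),\qquad \ell=\lceil2\Lambda/\eta^2\rceil.$$

A survey has an *anchor* $H\subseteq C$ of size at most $g+k$. It divides $C$ into $\lceil m/(g+k)\rceil$ blocks of size at most $g+k$, and shows each block, together with $H$, to $\ell$ fresh voters. The ballot length is at most $2(g+k)$, and there are at most $4m\ell$ queries.

For any $W\subseteq H$ and $c\in C$, some ballot contains $W\cup\{c\}$. We write $\widehat{\mathrm{CC}}(W)$ and $\hat\Delta(W,c)$ for the resulting empirical averages.

**The pruning algorithm.** Algorithm 1 adds sampled candidates with large gains, and then discards all candidates whose gains have become small.

> **Algorithm 1: sample and prune.** Input: $r,\tau,\eta,\delta$.
>
> Set $R=r$, $g=\lceil m^{1/r}\Lambda\rceil$, $W=\emptyset$ and $P=C$. Repeat the following $r$ times, stopping early if $|W|=k$ or $P=\emptyset$.
>
> 1. Form $G$ by $g$ independent uniform draws from $P$. Conduct a survey with anchor $W\cup G$.
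> 2. While $|W|<k$ and some $c\in G\setminus W$ has $\hat\Delta(W,c)\ge\tau-\eta$, add $c$ to $W$.
> 3. Delete from $P$ every $c$ with $\hat\Delta(W,c)<\tau+\eta$.
>
> Return $W$. Any remaining seats are filled arbitrarily.

**Theorem 5.** *Let $1\le r\le\log_2m$ and $\epsilon,\delta\in(0,1)$. Each of the following can be achieved in $r$ rounds with probability at least $1-\delta$.*

*(a) JR, with ballot length $O(km^{1/r}\log\frac m\delta)$ and $O(rk^5m\log\frac m\delta)$ queries.*

*(b) Score at least $\mathrm{opt}/2-\epsilon$, with ballot length $O(km^{1/r}\log\frac m{\epsilon\delta})$ and $O(rk^3\epsilon^{-3}m\log\frac m{\epsilon\delta})$ queries.*

Together with Corollary 4, this determines the number of rounds exactly. Fix $d\ge2$ and $\alpha\in(0,1)$ with $1/\alpha$ not an integer. Let $k$ be a sufficiently large constant, and let $m$ be sufficiently large in terms of $k$. With ballot length $m^\alpha$ and at most $m^d$ voters, **exactly $\lceil1/\alpha\rceil$ rounds are necessary and sufficient** to reach score $\mathrm{opt}/2-1/10$ with probability $2/3$. The same is true for JR.

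### 4.3 Upper bound under matroid constraints

Now let the feasible committees be the bases of a rank-$k$ matroid on $C$, given by an independence oracle. This includes upper and lower quotas on disjoint categories [14]. We use the potential of Filmus and Ward [9]:
$$d_h=\int_0^1z^he^{-z}\,dz,\qquad \Phi(W)=\mathbb E\Bigl[\sum_{0\le h<|A\cap W|}d_h\Bigr].$$

For a basis $W$ and $c\notin W$, let $\Gamma(W,c)$ be the largest value of $\Phi(W-w+c)-\Phi(W)$ over feasible exchanges. Put $\Gamma(W,c)=0$ if $c\in W$ or if no exchange is feasible. If $W$ is contained in the anchor, a survey estimates each of these differences. Taking their maximum gives an estimate $\hat\Gamma(W,c)$.

A candidate can become useful again after an exchange, so Algorithm 2 reweights candidates instead of deleting them.

> **Algorithm 2: reweighted local search.** Input: $\lambda,\epsilon,\delta$.
>
> Set $R=\lceil4\epsilon^{-1}\log_\lambda m\rceil$, $\eta=\epsilon/(14k)$ and $g=\lceil8\lambda\Lambda/\epsilon\rceil$. Fix a basis $W_0$ and give each candidate weight $1$. Repeat the following $R$ times.
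>
> 1. Form $G$ by $g$ independent draws proportional to weight. Conduct a survey with anchor $W_0\cup G$.
> 2. Start with $W=W_0$. While some $c\in G$ has $\hat\Gamma(W,c)\ge2\eta$, perform the corresponding exchange. Record $W$ and $\widehat{\mathrm{CC}}(W)$.
> 3. Multiply by $\lambda$ the weight of every $c$ with $\hat\Gamma(W,c)\ge4\eta$.
>
> Return the recorded basis with the largest estimated score.

**Theorem 6.** *Let $2\le\lambda\le m$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns a basis of score at least $(1-1/e)\,\mathrm{opt}-\epsilon$. It uses $R=\lceil4\epsilon^{-1}\log_\lambda m\rceil$ rounds, ballot length $O(\lambda k\epsilon^{-1}\log\frac m{\epsilon\delta})$ and $O(Rk^3\epsilon^{-2}m\log\frac m{\epsilon\delta})$ queries.*

For $\lambda=m^{1/r}$, this takes $\lceil4r/\epsilon\rceil$ rounds. For fixed small $\epsilon$ and in the range of Corollary 4, that is optimal up to a constant factor.

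## 5 Inaccurate information

In the error model of [14], every answer is flipped independently with a fixed probability $p<1/2$, also when a query is repeated. The threshold exponent is the same in this model.

An algorithm making $q$ queries can repeat each of them $O_p(\log(q/\delta))$ times and take majorities. By Hoeffding's inequality and a union bound, all majorities are correct with probability at least $1-\delta$. Theorems 5 and 6 therefore hold with this extra factor in ballot length and queries, and with no extra rounds. Theorem 3 holds unchanged, because an algorithm receiving accurate answers can add the errors itself.

## 6 Outlook

We have determined the exponent of the ballot length needed for a constant approximation, or for JR, in any fixed number of rounds when committees are large. Three questions remain open.

*First*, can ratio $1-1/e$ be approached in exactly $r$ rounds at ballot length $m^{1/r+o(1)}$? We prove this only for ratio $1/2$. *Second*, for ballots of length independent of $m$, the number of rounds needed lies between $\Omega(\log\log k)$ and $k$. *Third*, our lower bound says nothing about committees of ten or twenty statements. It would be useful to know how small $k$ can be before the threshold disappears.

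## References

[1] H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.

[2] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS 2019.

[3] S. Assadi, S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. SODA 2018.

[4] E. Balkanski, A. Rubinstein, Y. Singer. The limitations of optimization from samples. STOC 2017.

[5] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.

[6] R. da Ponte Barbosa, A. Ene, H. L. Nguyen, J. Ward. A new framework for distributed submodular maximization. FOCS 2016.

[7] R. A. Brualdi. Comments on bases in dependence structures. *Bulletin of the Australian Mathematical Society*, 1969.

[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

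[9] Y. Filmus, J. Ward. The power of local search: maximum coverage over a matroid. STACS 2012.

[10] D. Halpern, G. Kehne, A. D. Procaccia, J. Tucker-Foltz, M. Wüthrich. Representation with incomplete votes. AAAI 2023.

[11] G. Kehne. Proportionality from sampled approvals. arXiv:2606.10446, 2026.

[12] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. *ACM Transactions on Parallel Computing*, 2015.

[13] W. Li, P. Liu, J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC 2020.

[14] F. Lindeboom, M. Brehm, D. Grossi, P. K. Murukannaiah. Diverse committees with incomplete or inaccurate approval ballots. AAMAS 2026; arXiv:2506.10843.

[15] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.

[16] P. Liu, J. Vondrák. Submodular optimization in the MapReduce model. SOSA 2019.

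[17] T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.

## A Proofs of Theorem 3 and Corollary 4

We first show how to mask one step of a path, and apply this recursively to obtain a random chain of sets. We then turn the chain into an approval profile and bound what an algorithm learns in each round.

### A.1 Masking one step

Let $T_a=\{(x,y)\in\mathbb Z^2:0\le y\le x\le a\}$. For a measure $\mu$ of finite support, write $\mu(f)=\sum_{x,y}\mu(x,y)f(x,y)$. Given $\rho\in(0,1)$ and a polynomial $f(x,y)$, put
$$\bar f(x)=\mathbb E\,f(x,\mathrm{Bin}(x,\rho)).$$
This is a polynomial of degree at most the total degree of $f$, because the $u$-th moment of $\mathrm{Bin}(x,\rho)$ is a polynomial of degree $u$ in $x$.

Call $\mu$ *$\rho$-balanced* if $\mu(f)=\mu(\bar f)$ for all $f$ of total degree at most $j$. In other words, moments up to degree $j$ do not change when $y$ is replaced by a draw from $\mathrm{Bin}(x,\rho)$.

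We use two classical facts.

- *Markov's polynomial inequality.* If a real polynomial of degree at most $j$ has absolute value at most $M$ on an interval of length $l$, its derivative there has absolute value at most $2j^2M/l$.
- *The Berry–Esseen theorem.* If $Y$ is binomial with variance $V>0$, the distribution function of $(Y-\mathbb EY)/\sqrt V$ is everywhere within $1/\sqrt V$ of the standard normal one.

**Lemma 7.** *Let $j\ge32$ and $a\ge1$ be integers, $\rho=1/(ja)$ and $L=j^{20}a^3$. For every probability measure $\nu$ on $T_a$, there is a nonnegative measure $\mu$ on $T_L$ of mass at most $1/j$ such that $\nu+\mu$ is $\rho$-balanced. If $\nu$ has rational weights, $\mu$ can be chosen with rational weights.*

*Proof.* Let $\mathcal N$ be the space of polynomials $f$ of total degree at most $j$ with $\bar f=0$. Since $f-\bar f\in\mathcal N$ for every $f$ of degree at most $j$, a measure is balanced exactly when it vanishes on $\mathcal N$.

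Suppose no suitable $\mu$ exists. The nonnegative measures on $T_L$ of mass at most $1/j$ induce a compact convex set of linear functionals on $\mathcal N$, and this set does not contain $-\nu$. By strict separation, some $f\in\mathcal N$ satisfies
$$\nu(f)>D/j,\qquad\text{where } D=\max\{0,-\min_{T_L}f\}.\tag{2}$$
We will show that $|f|\le D/j$ on $T_a$, which contradicts (2).

For every integer $x\in[0,L]$, the random variable $f(x,\mathrm{Bin}(x,\rho))$ has mean zero and is at least $-D$. Hence
$$\mathbb E\,|f(x,\mathrm{Bin}(x,\rho))|\le2D.\tag{3}$$
Also $f(0,0)=\bar f(0)=0$.

Put $h(x,w)=f(x,\rho x+w)$ and $\sigma=j^8a$. Let $M$ be the maximum of $|h|$ on the real rectangle $[0,L]\times[-\sigma,\sigma]$, attained at $(x^*,w^*)$. On this rectangle, Markov's inequality gives
$$|\partial_xh|\le 2j^2M/L,\qquad|\partial_wh|\le j^2M/\sigma.\tag{4}$$

Take $x=\lceil\max\{x^*,L/(16j^2)\}\rceil$. Then $x\le L$ and $|x-x^*|\le L/(8j^2)$. Take an interval $I\subseteq[-\sigma,\sigma]$ containing $w^*$, of length $\sigma/(4j^2)=j^6a/4$. By (4), we have $|h(x,w)|\ge M/2$ for all $w\in I$.

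The variance $V$ of $Y\sim\mathrm{Bin}(x,\rho)$ satisfies
$$\sigma^2\le\frac{j^{17}a^2}{32}=\frac{\rho L}{32j^2}\le V\le\rho L=j^{19}a^2.$$
Thus $I/\sqrt V\subseteq[-1,1]$, where the normal density exceeds $0.24$. Berry–Esseen yields
$$\mathbb P(Y-\rho x\in I)\ge\frac{0.06j^6a-2}{\sqrt V}\ge\frac1{20j^{7/2}}.$$
Together with (3), this gives $M\le80j^{7/2}D$.

Every $(x',y')\in T_a$ has $x'\le a$ and $|y'-\rho x'|\le a$. Using $h(0,0)=0$ and (4),
$$|f(x',y')|\le M\left(\frac{2j^2a}L+\frac{j^2a}\sigma\right)\le\frac{2M}{j^6}\le\frac{160D}{j^{5/2}}\le\frac Dj,$$
since $j^{3/2}\ge160$. This is the required contradiction.

Finally, for rational $\nu$, the conditions on $\mu$ form a feasible linear system with rational coefficients. Such a system has a rational solution. ∎

### A.2 A chain masked at every step

Put $K=\lfloor k/4\rfloor$, $x_{r+1}=1$, and
$$x_b=j^{10(3^{r-b}-1)}\quad(0\le b\le r),\qquad\rho_b=\frac1{jx_b}\quad(1\le b\le r).$$
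Then $x_r=1$, $x_{b-1}=j^{20}x_b^3$, $x_0\le K$ and $k\le5K$.

We construct a measure on non-increasing integer sequences $(X_1,\dots,X_{r+1})$ as a sum of $r+1$ *classes*. Class $r+1$ puts mass $1$ on $(x_1,\dots,x_{r+1})$. The other classes are the masking voters, and we define them for $b=r,r-1,\dots,1$.

Inductively, all sequences in classes above $b$ begin with $x_1,\dots,x_b$. Let $w$ be their total mass, and let $\nu$ be their normalized distribution of $(X_b,X_{b+1})$. Lemma 7 with $a=x_b$ gives a measure $\mu$ on $T_{x_{b-1}}$. In class $b$:

- the sequence begins with $x_1,\dots,x_{b-1}$;
- the pair $(X_b,X_{b+1})$ has measure $w\mu$;
- for each $d>b$, the next entry $X_{d+1}$ is drawn from $\mathrm{Bin}(X_d,\rho_d)$.

Normalize the sum of all classes to a probability distribution. It has the following properties, for every $b\in[r]$.

**(P1)** Class $r+1$ has probability at least $(1+1/j)^{-r}\ge1-r/j$.

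**(P2)** Given that the class is at least $b$, the entries $X_1,\dots,X_{b-1}$ are constant, and the law of $(X_b,X_{b+1})$ is $\rho_b$-balanced.

**(P3)** Given that the class is below $b$, and given $X_1,\dots,X_b$, the law of $X_{b+1}$ is $\mathrm{Bin}(X_b,\rho_b)$.

Given the sequence, put $Z_0=[K]$ and successively choose $Z_b$ uniformly among the $X_b$-element subsets of $Z_{b-1}$. A *$\rho$-thinning* of a set keeps each element independently with probability $\rho$. Equivalently, it is a uniformly random subset of binomially distributed size.

**Lemma 8.** *Let $b\in[r]$ and $J\subseteq[K]$ with $|J|\le j$. Given $(Z_1,\dots,Z_{b-1},Z_b\cap J)$, the sets $Z_{b+1}\cap J,\dots,Z_{r+1}\cap J$ are distributed as successive thinnings of $Z_b\cap J$ with rates $\rho_b,\dots,\rho_r$.*

*Proof.* We first prove the claim for $Z_{b+1}\cap J$. Conditional on the class being below $b$, it follows from (P3). It remains to prove it conditional on the class being at least $b$.

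In that case, (P2) shows that $(Z_1,\dots,Z_{b-1})$ is independent of $(X_b,X_{b+1})$. Fix these sets and put $z=|Z_{b-1}|$. Consider a partition of $J\cap Z_{b-1}$ into three specified parts, of sizes $u_0,u_1,u_2$. Given $(X_b,X_{b+1})=(x,y)$, the probability that the parts lie in $Z_{b-1}\setminus Z_b$, $Z_b\setminus Z_{b+1}$ and $Z_{b+1}$, respectively, is
$$\frac{(z-x)_{u_0}\,(x-y)_{u_1}\,(y)_{u_2}}{(z)_{u_0+u_1+u_2}},$$
where $(n)_u=n(n-1)\cdots(n-u+1)$. This is a polynomial in $(x,y)$ of degree at most $j$.

By (P2), the conditional law of $(Z_b\cap J,Z_{b+1}\cap J)$ is therefore unchanged if $X_{b+1}$ is replaced by a draw from $\mathrm{Bin}(X_b,\rho_b)$. After this replacement, $Z_{b+1}$ is a $\rho_b$-thinning of $Z_b$. This proves the one-step claim for every $b$.

For $b<d\le r$, the tuple $(Z_1,\dots,Z_{b-1},Z_b\cap J,\dots,Z_d\cap J)$ is a function of $(Z_1,\dots,Z_{d-1},Z_d\cap J)$, and it determines $Z_d\cap J$. The one-step claim at $d$ thus remains true when we condition only on the former tuple. Applying this for $d=b+1,\dots,r$ proves the lemma. ∎

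### A.3 The profiles

The candidates are the elements of $[K]\times[B]^r\times[j]$, together with enough candidates approved by nobody to make $m$ in total. A prefix $(i,a_1,\dots,a_b)$ is a *node of depth $b$* in tree $i$, so the leaves have depth $r+1$. A set of candidates *meets* a node if it contains a candidate with that prefix.

A *secret* is a tuple $s=(s_1,\dots,s_{r+1})$ with $s_b\in[B]^K$ for $b\le r$ and $s_{r+1}\in[j]^K$. The nodes $(i,s_{1,i},\dots,s_{b,i})$ are called *live*. A voter of the profile $\mathcal D_s$ draws a chain $Z_1\supseteq\dots\supseteq Z_{r+1}$ as above and activates nodes by three rules.

1. The live node of depth $b$ in tree $i$ is active exactly when $i\in Z_b$.
2. All other nodes of depth $1$ are inactive.
3. A node of depth $b+1\ge2$ that is not live is active exactly when its parent is active and an independent coin of bias $\rho_b$ comes up heads.

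She approves the active leaves. All probabilities are rational, so $\mathcal D_s$ is the profile of a finite electorate.

**Lemma 9.** *Let $Q\subseteq C$.*

*(a) The law of $A\cap Q$ under $\mathcal D_s$ depends on $s$ only through which of the nodes met by $Q$ are live.*

*(b) Fix $b\in[r]$ and $s_1,\dots,s_b$. If $Q$ meets at most $j$ live nodes of depth $b$, this law does not depend on $s_{b+1},\dots,s_{r+1}$.*

*Proof.* The nodes met by $Q$ are closed under taking ancestors, so (a) follows from the three rules.

For (b), let $J$ index the trees whose live node of depth $b$ is met by $Q$. The states of all nodes of depth at most $b$ met by $Q$ are determined by $(Z_1,\dots,Z_{b-1},Z_b\cap J)$ and the coins at those depths. Condition on all of these.

Every deeper live node met by $Q$ belongs to a tree in $J$. The coins are independent of the chain. By Lemma 8, the states of these live nodes therefore have the same joint law as if each followed rule 3 with its own independent coin. Thus the law of $A\cap Q$ is obtained by applying rule 3 to *all* nodes of depth greater than $b$. This description does not involve $s_{b+1},\dots,s_{r+1}$. ∎

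### A.4 One depth per round

Fix the algorithm's random choices, and draw $s$ uniformly. Let $\mathcal T_b$ be the transcript of the first $b$ rounds. Let $E_b$ be the event that, for every voter, the set of all her queries in these rounds meets at most $j$ live nodes of depth $b$. Let $E_0$ be the sure event.

**Lemma 10.** *For every $b\in[r]$:*

*(a) Given any values of $(s_1,\dots,s_b,\mathcal T_b)$ for which $E_b$ holds, the rest of the secret is uniform.*

*(b) $\mathbb P(E_{b-1}\setminus E_b)\le N(t/B)^j$.*

*Proof.* Consider a transcript consistent with the algorithm, in which voter $v$ is asked about $Q_v$ and approves $Y_v\subseteq Q_v$. Since the algorithm is deterministic and the voters are independent, its probability given $s$ is
$$\prod_{v=1}^N\mathbb P_{A\sim\mathcal D_s}(A\cap Q_v=Y_v).\tag{5}$$
The event $E_b$ is determined by $(s_1,\dots,s_b,\mathcal T_b)$. When it holds, Lemma 9(b) shows that no factor depends on the rest of the secret. This proves (a).

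For (b), condition on values of $(s_1,\dots,s_{b-1},\mathcal T_{b-1})$ for which $E_{b-1}$ holds, and fix a voter $v$. Go through her queries from the first $b$ rounds in order. For each one, reveal her answer and whether the query meets a live node of depth $b$. Do not reveal any other voter's answers from round $b$. Her next query is always determined by the information revealed so far.

Call a query a *hit* if it meets a live node of depth $b$ not met by her previous queries. Suppose tree $i$ has had no hit so far. Call $a\in[B]$ *untouched* if the queries processed so far do not meet $(i,s_{1,i},\dots,s_{b-1,i},a)$. At least $B-t$ values are untouched, and $s_{b,i}$ is one of them. We claim it is uniform among them.

Replacing $s_{b,i}$ by another untouched value preserves all revealed statements about live nodes. It also preserves the likelihood of the known answers, which is a product as in (5):

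- The factors of the other voters are unchanged, by $E_{b-1}$ and Lemma 9(b). For $b=1$ they equal $1$.
- The same holds for the factor of $v$ as long as none of her round-$b$ answers has been revealed.
- After that, her factor concerns exactly the queries processed so far, and it is unchanged by Lemma 9(a).

This proves the claim. Each query is therefore a hit with conditional probability at most $1/(B-t)\le2/B$. The probability that $v$ has at least $j+1$ hits is at most
$$\binom t{j+1}\left(\frac2B\right)^{j+1}\le\frac{2^{j+1}}{(j+1)!}\left(\frac tB\right)^{j+1}\le\left(\frac tB\right)^j.$$
A union bound over the voters proves (b). ∎

### A.5 Completing the proofs

*Proof of Theorem 3.* Let $S$ be the set of the $K$ live leaves. Every voter of class $r+1$ approves exactly one of them. By (P1),
$$\mathrm{opt}\ge\mathrm{CC}(S)\ge1-r/j\ge3/4.$$

A voter of class $r+1$ approves a given live leaf with probability $1/K$. If the deepest live ancestor of a leaf has depth $b\in[r]$, she approves that leaf with probability
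$$\frac{x_b}K\,\rho_b\cdots\rho_r\le\frac1{jK}.$$
She approves no other candidates.

Condition on values of $(s_1,\dots,s_r,\mathcal T_r)$ for which $E_r$ holds. The output $W$ is then fixed, and $s_{r+1}$ is uniform by Lemma 10(a). Each member of $W$ is therefore live with probability at most $1/j$. Even if $W$ covers all masking voters, its conditional expected score is at most
$$\frac rj+k\left(\frac1{jK}+\frac1{jK}\right)\le\frac{r+10}j.$$

By Lemma 10(b), $E_r$ fails with probability at most $rN(t/B)^j$. The expected score over $s$ and the sampled voters is thus at most $\beta$. This holds for every choice of the algorithm's randomness. Hence for some fixed $s$, the randomized algorithm has expected score at most $\beta$ on $\mathcal D_s$.

Finally, if $W$ satisfies JR, then (1) gives $\mathrm{CC}(W)\ge\mathrm{CC}(S)-K/k\ge1/2$. This has probability at most $2\beta$. ∎

*Proof of Corollary 4.* Take $j=\lfloor k^{1/(10\cdot3^r)}\rfloor$ and $B=\lfloor(m/(jk))^{1/r}\rfloor$. For large $k$,
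$$\frac Bt\ge\frac{m^\gamma}{2k^2}\ge m^{\gamma/2}\ge2,$$
so Theorem 3 applies. Since $j/k^\kappa\to\infty$, for large $k$ we have $N(t/B)^j\le m^{k^\kappa-\gamma j/2}\le1/m$. Then $2\beta\le2(r+10)/j+2r/m\le k^{-\kappa}$. ∎

## B Proof of Theorem 5

The following lemma serves both algorithms.

**Lemma 11.** *Condition on the history before a round, and let $q$ be the distribution from which $G$ is drawn. For each $W\subseteq C$ with $|W|\le k$, fix a set $F(W)\subseteq C$. With probability at least $1-\delta/R$, both of the following hold.*

*(i) For all such $W$ contained in the anchor, all estimated scores, gains and exchange differences are within $\eta$ of their true values.*

*(ii) Every $F(W)$ disjoint from $G$ satisfies $q(F(W))<\Lambda/g$.*

*Proof.* There are at most $(m+1)^k$ sets $W$, and so at most $(m+1)^{k+3}$ estimates. Each is an average of $\ell$ independent variables in $[-1,1]$. By Hoeffding's inequality, each is inaccurate with probability at most $2e^{-\ell\eta^2/2}\le2e^{-\Lambda}$. A set of $q$-measure at least $\Lambda/g$ is missed by $G$ with probability at most $e^{-\Lambda}$. The total failure probability is at most $3(m+1)^{k+3}e^{-\Lambda}\le\delta/R$. ∎

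*Proof of Theorem 5.* Apply Lemma 11 in every round of Algorithm 1, with $F(W)=\{c\in P:\Delta(W,c)\ge\tau\}$ and $\tau>0$. Its conclusions hold throughout with probability at least $1-\delta$. Assume they do.

Every added candidate has true gain at least $\tau-2\eta$. Every deleted candidate has true gain below $\tau+2\eta$, and this remains so as $W$ grows.

If step 2 ends with $|W|<k$, then $F(W)$ is disjoint from $G$. All survivors of step 3 lie in $F(W)$, so they form less than an $m^{-1/r}$ fraction of $P$. After $r$ such rounds, $P$ is empty. Thus, before seats are filled arbitrarily,
$$\mathrm{CC}(W)\ge k(\tau-2\eta)\quad\text{or}\quad\Delta(W,c)<\tau+2\eta\ \text{ for all }c\in C.\tag{6}$$
Filling seats preserves both alternatives.

For (a), take $\eta=1/(5k^2)$ and $\tau=1/k-2\eta$. The second alternative of (6) is JR. In the first, the uncovered fraction is at most $4k\eta<1/k$, which also gives JR.

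For (b), take $\eta=\epsilon/(5k)$ and $n_0=\lceil5/(2\epsilon)\rceil$. Run the algorithm in parallel, on separate voters, for $\tau=\eta,2\eta,\dots,n_0\eta$, each with failure probability $\delta/n_0$. One threshold satisfies
$$\frac{\mathrm{opt}}{2k}\le\tau\le\frac{\mathrm{opt}}{2k}+\eta.$$
By (1) and (6), its output has score at least $\mathrm{opt}/2-3k\eta$. Each run's last survey estimates the score of its output within $\eta$. Choosing the largest estimate loses at most another $2\eta$, and $3k\eta+2\eta\le\epsilon$.

Each run has ballot length at most $2(g+k)$ and makes at most $4rm\ell$ queries. Substituting the parameters gives the stated bounds. ∎

## C Proof of Theorem 6

We include a proof of the inequality of Filmus and Ward [9] in the form we need.

**Lemma 12.** *Let $W$ and $O$ be bases, and let $\xi\ge0$. If $\Gamma(W,o)\le\xi$ for all $o\in O$, then*
$$\mathrm{CC}(W)\ge(1-1/e)\,\mathrm{CC}(O)-k\xi.$$

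*Proof.* The numbers $d_h$ are positive and decreasing, with $d_0=1-1/e$ and $d_h=hd_{h-1}-1/e$. By Brualdi's exchange theorem [7], there is a bijection $\phi:O\to W$ that fixes $O\cap W$ and makes every $W-\phi(o)+o$ a basis.

Consider a voter who approves $h$ members of $W$ and $h'$ members of $O$. The exchange for $o$ changes her contribution to $\Phi$ by at least
$$d_h\mathbf 1[o\in A]-d_{h-1}\mathbf 1[\phi(o)\in A],$$
where the second term is zero if $h=0$. Summing over $o$ gives $h'd_h-hd_{h-1}$.

If $h=0$, this equals $(1-1/e)h'$. If $h,h'\ge1$, it is at least $-1/e$. If $h\ge1$ and $h'=0$, it equals $-d_h-1/e\ge-1$. In every case it is at least
$$(1-1/e)\mathbf 1[h'\ge1]-\mathbf 1[h\ge1].$$
Take expectations, and use that each of the $k$ exchanges increases $\Phi$ by at most $\xi$. ∎

*Proof of Theorem 6.* Apply Lemma 11 with $F(W)=\{c:\Gamma(W,c)\ge3\eta\}$ for bases $W$, and $F(W)=\emptyset$ otherwise. Assume its conclusions hold in all $R$ rounds, which has probability at least $1-\delta$.

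Each exchange in step 2 raises $\Phi$ by at least $\eta$. Since $0\le\Phi\le k$, this step ends after at most $k/\eta$ exchanges. We may stop it at that number regardless, so that the running time is always polynomial. When the step ends, $F(W)$ is disjoint from $G$.

Call a candidate *flagged* if its weight is raised in step 3. All flagged candidates lie in $F(W)$, so they hold less than an $\epsilon/(8\lambda)$ fraction of the weight. The total weight thus grows by a factor of at most $e^{\epsilon/8}$ per round. Every final weight $\omega_c$ satisfies
$$0\le\ln\omega_c\le\ln m+\frac{R\epsilon}8\le\frac{R\epsilon}2\ln\lambda.\tag{7}$$
The last inequality uses the choice of $R$ and $\ln\lambda\ge1/2$.

Fix an optimal basis $O$ and an order on it. Let $\pi_o$ be the probability that $o$ is the first member of $O$ that a random voter approves. Then $\sum_{o\in O}\pi_o=\mathrm{opt}\le1$, and $\mathrm{CC}(O')\ge\sum_{o\in O'}\pi_o$ for every $O'\subseteq O$.

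Suppose that in every round the flagged members of $O$ had total $\pi$-value above $\epsilon/2$. Then $\sum_o\pi_o\ln\omega_o>(R\epsilon/2)\ln\lambda$, contradicting (7). So in some round, the set $O'$ of unflagged members of $O$ has $\mathrm{CC}(O')\ge\mathrm{opt}-\epsilon/2$.

Let $W$ be the basis recorded in that round, and extend $O'$ to a basis using members of $W$. Every member $o$ of this basis has $\Gamma(W,o)\le5\eta$. Lemma 12 gives
$$\mathrm{CC}(W)\ge(1-1/e)\,\mathrm{opt}-\epsilon/2-5k\eta.$$
Selecting the largest estimated score loses at most $2\eta$, and $5k\eta+2\eta\le\epsilon/2$. The ballot length is at most $2(g+k)$ and the number of queries is at most $4Rm\ell$, which gives the stated bounds. ∎
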